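# Large Stepsizes Accelerate Logistic Regression with an Intercept by a Square Root and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Marion and Bartlett showed that a large constant stepsize lets gradient descent solve ridge logistic regression on separable data in $\widetilde O(\lambda^{-1/2})$ steps, where $\lambda$ is the regularization strength. They conjectured that convergence persists up to stepsizes of order nearly $1/\lambda$. We determine the limits of this acceleration in the usual statistical formulation, which has an unpenalized intercept, for a penalty equal to the $p$-th power of a norm.

On *every* separable dataset with features in the open unit ball, global convergence breaks down at stepsize $\widetilde\Theta(\lambda^{-1/p})$. The best constant stepsize needs $\widetilde\Theta(\lambda^{-\max\{1/p,\,1-1/p\}})$ steps from the worst initialization, where for $p>2$ we assume a strictly convex norm. Hence the square-root rate is optimal instance by instance for ridge, it is attained only at $p=2$, and the lasso admits no polynomial acceleration. We also give examples in which the failure occurs with high probability under random initialization, and examples without an intercept for every non-Euclidean norm.

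## 1 Introduction

Penalized classifiers are ordinarily fitted with an intercept that is left out of the penalty (see, e.g., Friedman et al., 2010). For data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ and a parameter $\theta=(w,b)$, the logistic objective is

$$F(\theta):=L(\theta)+\lambda R(w),\qquad L(\theta):=\frac1n\sum_{i=1}^n\ell\big(y_i(x_i^\top w+b)\big),\qquad R(w):=\frac{N(w)^p}{p}.\tag{1}$$

Here $\ell(m):=\ln(1+e^{-m})$, $N$ is a norm, and $p\ge1$. Ridge and the lasso correspond to $R=\|\cdot\|_2^2/2$ and $R=\|\cdot\|_1$. We study proximal gradient descent with a constant stepsize $\eta$,

$$\theta_{t+1}:=\operatorname{prox}_{\eta\lambda R}\big(\theta_t-\eta\nabla L(\theta_t)\big),\tag{PGD}$$

where the proximal map acts on $w$ and leaves $b$ unchanged. For ridge, plain gradient descent (GD) is a reparametrization of PGD (Section 2.2).

With a small stepsize, PGD reaches accuracy $\lambda$ in $\widetilde O(1/\lambda)$ steps. Momentum reduces this to $\widetilde O(\lambda^{-1/2})$ for every penalty in (1) (Beck and Teboulle, 2009). Wu, Marion and Bartlett (2025) proved that for ridge without an intercept, GD with $\eta\asymp\lambda^{-1/2}$ achieves the momentum rate on separable data.

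There are good reasons to suspect that still larger stepsizes do better. The same paper shows that the minimizer remains locally stable up to $\eta\asymp1/(\lambda\ln(1/\lambda))$. It proves that such stepsizes converge in polylogarithmically many steps in dimension one, and conjectures their convergence from a random start in general. Since then, the unregularized problem has been shown to need only polylogarithmically many large steps (Gong and Li, 2026; Wen et al., 2026). One might therefore expect the exponent $1/2$ to be an artifact of the analysis. For problem (1), we show that it is sharp.

**Contributions.** Table 1 summarizes the resulting rates.

1. **A lower bound for every dataset.** Once $\eta\gtrsim(\ln(1/\lambda)/\lambda)^{1/p}$, global convergence fails on every dataset in our setting, already for an initialization in the unit ball. For ridge, this threshold is nearly the square root of the local stability threshold.
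2. **The optimal exponent.** We prove a matching upper bound. Even when $\eta$ is tuned to the dataset, the best step complexity is $\widetilde\Theta(\lambda^{-\max\{1/p,1-1/p\}})$.
3. **Two examples.** On two points on the line, GD fails forever with high probability under random initialization, while penalizing the intercept makes it converge in $O(\ln^2(1/\lambda))$ steps. Without an intercept, every non-Euclidean norm admits three points that trap PGD started from zero.

*Table 1: Steps needed to reach accuracy $\lambda$ in (1).*

| penalty | small stepsize | best constant stepsize (this paper) | momentum |
|---|---|---|---|
| $p=1$ | $\widetilde O(\lambda^{-1})$ | $\widetilde\Theta(\lambda^{-1})$ | $\widetilde O(\lambda^{-1/2})$ |
| $1<p<2$ | $\widetilde O(\lambda^{-1})$ | $\widetilde\Theta(\lambda^{-1/p})$ | $\widetilde O(\lambda^{-1/2})$ |
| $p=2$ | $\widetilde O(\lambda^{-1})$ | $\widetilde\Theta(\lambda^{-1/2})$ | $\widetilde O(\lambda^{-1/2})$ |
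| $p>2$ | $\widetilde O(\lambda^{-1})$ | $\widetilde\Theta(\lambda^{-(1-1/p)})$ | $\widetilde O(\lambda^{-1/2})$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\sigma(m):=1/(1+e^{-m})$, and $\Lambda:=\ln(1/\lambda)$. Positive constants $c,C$ may change from line to line. They depend on the penalty and on the quantities $n,\gamma,\chi$ in Assumption 1, but never on $\lambda$ or $\eta$. Throughout, $\lambda$ is below a sufficiently small constant. Tildes hide powers of $\Lambda$.

### 1.1 Related work

**Regularized logistic regression.** The closest work is Wu, Marion and Bartlett (2025). Their negative results cover runs whose objective is monotone, and stepsizes that make the minimizer locally unstable. Neither applies to the stepsizes that produce acceleration. Our lower bound covers all constant stepsizes for PGD.

**Unregularized logistic regression.** Wu et al. (2024) discovered acceleration by large constant stepsizes and introduced the split optimization argument that we use in Lemma 2. Their $O(\eta)$ bound on the length of the oscillatory phase was reduced to a constant in the plane by Crawshaw and Liu (2026). Gong and Li (2026) reduced it to a power of $\ln\eta$ in general, and Wen et al. (2026) found the sharp power. Musat and Boumal (2026) obtained a constant for each fixed dataset. The perceptron limit of GD, which guides our arguments, is due to Tyurin (2025). Feng and Paudice (2026) show that acceleration can fail in adversarial training, using data whose dimension grows with the time budget.

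**Cycles.** Meng et al. (2024, 2025) constructed *nonseparable* datasets on which GD cycles below the local stability threshold. Our data are separable, and our main theorem needs no special dataset. Section 4 borrows their idea of closing a cycle with examples that are usually inactive. It also uses an extra example to position the first iterate, as do Wen et al. (2026).

**Stepsize schedules.** For general convex problems, nonconstant schedules accelerate GD and PGD (Altschuler and Parrilo, 2025; Bok and Altschuler, 2025). Ma and Chen (2026) and Jeong and Hong (2026), among others, prove lower bounds for such schedules. These are worst-case bounds over a function class and do not constrain an individual logistic objective.

## 2 The limits of large stepsizes on every dataset

Write $z_i:=y_i(x_i,1)$. In this section we assume the following.

**Assumption 1** (Bounded and separable data).

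- A. Both labels occur, and $\|x_i\|\le\chi<1$ for all $i$.
- B. Some unit vector $\theta^*$ satisfies $z_i^\top\theta^*\ge\gamma>0$ for all $i$.

### 2.1 The threshold for global convergence

Our main result is proved in Appendix B.

**Theorem 1** (Nonconvergence on every dataset). *Consider PGD for (1) under Assumption 1. There are constants $c_1,C_1$ such that, whenever*

$$\eta\ge C_1(\Lambda/\lambda)^{1/p}\qquad\text{and}\qquad\eta^{p-1}\lambda\le c_1,$$

*some initialization $\theta_0=(0,b_0)$ with $b_0\in[0,1]$ satisfies*

$$|b_t|\ge c_1\eta\quad\text{and}\quad F(\theta_t)\ge1\qquad\text{for all }t\ge1.$$

For comparison, $F(0)=\ln2$ and $\min F=O(\lambda\Lambda^p)$. The next theorem, proved in Appendix A, shows that the threshold is sharp up to the factor $\Lambda^{1/p}$.

**Theorem 2** (Convergence below the threshold). *Consider PGD for (1) under Assumption 1. There are constants $c_2,C_2$ such that, for $\Lambda^2\le\eta\le c_2\lambda^{-1/p}$, we have $F(\theta_t)\to\min F$ from every initialization. If $\|\theta_0\|\le\eta$, the following also hold.*

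- ***Phase transition.*** *$F(\theta_t)$ is nonincreasing for $t\ge C_2\eta$.*
- ***Rate.*** *For $\varepsilon\in(0,1]$, we have $F(\theta_t)-\min F\le\varepsilon\lambda$ whenever*
$$t\ge C_2\,\frac{\eta^{2-p}+\Lambda^2/\varepsilon}{\eta\lambda}.$$

### 2.2 The optimal step complexity

Define the step complexity of the stepsize $\eta$ on a given dataset by

$$T(\eta):=\sup_{\|\theta_0\|\le\Lambda^2}\ \inf\{t:F(\theta_t)-\min F\le\lambda\}.$$

The accuracy and the radius match the scale of the problem up to logarithms: minimizers have value $O(\lambda\Lambda^p)$ and norm $O(\Lambda)$. A norm is *strictly convex* if its unit sphere contains no segment, as is the case for $\ell_q$ with $1<q<\infty$.

**Theorem 3** (Optimal step complexity). *Suppose that Assumption 1 holds, and that $N$ is strictly convex if $p>2$. Let $\alpha:=\max\{1/p,1-1/p\}$. Then*

$$c\,\lambda^{-\alpha}\Lambda^{-p}\ \le\ \inf_{\eta>0}T(\eta)\ \le\ C\,\lambda^{-\alpha}\Lambda^2 .$$

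*For $p=2$, the lower bound improves to $c/\sqrt{\lambda\Lambda}$.*

The proof is in Appendix B.3. The dataset is fixed before $\lambda$ and $\eta$ are chosen, so knowing the data does not help in selecting a stepsize.

**Plain GD for ridge.** Let $r:=1-\eta\lambda>0$. In the variables $(\sqrt r\,w,b)$, plain GD for ridge is exactly PGD with features $x_i/\sqrt r$ and regularization $\lambda/r$, and the objective values agree. If $\eta\lambda\le c$, these features satisfy Assumption 1 with the same $\gamma$ and with $(1+\chi)/2$ in place of $\chi$. Therefore Theorems 1–3 also hold for plain GD with stepsizes $\eta\le c/\lambda$.

**Local versus global stability.** At the ridge minimizer $\theta_\lambda$ we have $\|\nabla L\|=\lambda\|w_\lambda\|$. Lemma 1 then gives $0\prec\nabla^2F(\theta_\lambda)\preceq C\lambda\Lambda I$. So throughout the range

$$\sqrt{\Lambda/\lambda}\ \lesssim\ \eta\ \lesssim\ 1/(\lambda\Lambda),$$

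GD converges locally but not globally, on every dataset satisfying Assumption 1.

**Limitations.** The initializations in Theorem 1 may form a null set; Section 3 addresses this on an example. Our proof also uses $\chi<1$, which fixes the scale of the features relative to the intercept. Finally, none of our lower bounds applies to the exactly Euclidean penalty without an intercept. In particular, we do not decide the conjecture of Wu, Marion and Bartlett in its original model.

### 2.3 Technical overview

**Rescaling.** Set

$$h:=\eta/n,\qquad\xi=(u,\beta):=\theta/h,\qquad\delta:=n\lambda h^{p-1},\qquad P:=\operatorname{prox}_{\delta R}.$$

With logits $f_i(\xi):=x_i^\top u+\beta$, one step of PGD is exactly

$$\Phi(\xi)=\Big(P\big(u+\textstyle\sum_ik_ix_i\big),\ \beta+\sum_ik_i\Big),\qquad k_i:=\mathbf 1\{y_i=1\}-\sigma(hf_i(\xi)).\tag{2}$$

**An almost conserved quantity.** Each $k_i$ is nearly an integer unless $\xi$ lies within about $(\ln h)/h$ of the hyperplane $f_i=0$. Outside these thin layers, $\beta$ is almost conserved *modulo one*. The minimizer has $\beta\approx0$, so a trajectory with the wrong fractional part must visit a layer to correct it in reasonable time.

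The penalty moves $u$ by about $\delta$ per step. If $h\delta\ll1$, the trajectory enters a layer gently and slides along it. If $h\delta\gg\ln h$, it can jump across. Since $h\delta\asymp\eta^p\lambda$, this suggests the threshold $\lambda^{-1/p}$.

**Following a curve.** We cannot predict whether a given trajectory avoids the layers on an arbitrary dataset. We follow a curve of trajectories instead. If the curve meets no hyperplane, we trim its ends, and the rest keeps its fractional parts. If it meets one, the steep sigmoid stretches a tiny piece into a curve of constant width, from which we select a new piece with $\beta$ far from the integers. Above the threshold, such renewals occur before the trimming can exhaust the curve. This adapts the cone-field method of hyperbolic dynamics (see Katok and Hasselblatt, 1995).

**The two exponents.** Below the threshold, the first step overshoots to distance about $\eta$. Halving a distance $D$ by means of the penalty takes about $D^{2-p}/(\eta\lambda)$ steps. The first halving is the slowest when $p<2$, and the last is the slowest when $p>2$. At $\eta\asymp\lambda^{-1/p}$, these cost $\lambda^{-1/p}$ and $\lambda^{-(1-1/p)}$ steps, up to logarithms.

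## 3 Nonconvergence from a random initialization

The conjecture of Wu, Marion and Bartlett (2025, Section 4) concerns initializations drawn uniformly from the unit ball. Its analogue with an unpenalized intercept is false on the simplest dataset. Take $(x_1,y_1)=(1,1)$ and $(x_2,y_2)=(-1,-1)$, so that

$$F(w,b)=\tfrac12\ell(w+b)+\tfrac12\ell(w-b)+\tfrac\lambda2w^2.\tag{3}$$

**Theorem 4** (A typical failure). *For every $\zeta>0$ there is $C_3$ such that the following holds. Let $\lambda\le1/C_3$ and $C_3\sqrt{\Lambda/\lambda}\le\eta\le1/(2\lambda)$. Run plain GD on (3) with $\theta_0$ uniform in the unit disk. With probability at least $1-\zeta$, we have $F(\theta_t)\ge1$ for all $t\ge1$.*

The proof is in Appendix C and does not use Assumption 1.

**The effect of penalizing the intercept.** Adding $\lambda b^2/2$ to (3) changes neither the minimizer $(w_\lambda,0)$ nor the largest Hessian eigenvalue there. However, $w+b$ and $w-b$ then evolve independently, each by GD on $m\mapsto\ell(m)+\lambda m^2/2$.

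For this scalar problem and $\eta\le c/(\lambda\Lambda)$, Wu, Marion and Bartlett (2025, Appendix D.2) prove that accuracy $\lambda$ is reached from any bounded start in $O(\Lambda/(\eta\lambda))$ steps. So at $\eta=c/(\lambda\Lambda)$, one version takes $O(\Lambda^2)$ steps and the other typically never converges. The two have the same data, solution and local stability threshold.

## 4 Nonconvergence without an intercept

The same threshold appears when every coordinate is penalized, provided that the penalty is not exactly Euclidean. In this section we fix $b=0$, absorb the labels into the features, and start from $w_0=0$. The proof is in Appendix D.

**Theorem 5** (Three points suffice). *Let $p\ge1$, and let $N$ be any norm that is not a multiple of $\|\cdot\|$. There are $c_4,C_4$, depending only on $N$ and $p$, with the following property. If*

$$\lambda\le c_4,\qquad\eta\ge C_4(\Lambda/\lambda)^{1/p},\qquad\eta^{p-1}\lambda\le c_4,$$

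*then there are three points in the unit ball, separable with margin $c_4$, on which PGD from $w_0=0$ satisfies*

$$F(w_t)\ge1\qquad\text{for }1\le t\le\exp(c_4\eta^p\lambda).$$

*If in addition $R$ is a quadratic form, or $R=\|\cdot\|_p^p/p$ with $p>1$, then this holds for all $t\ge1$.*

Here the dataset depends on $\eta$ and $\lambda$, but its size and margin bound do not. The theorem covers $R(w)=w^\top Aw/2$ for every positive definite $A$ that is not a multiple of the identity, however close to the identity it is. Thus a convergence guarantee in terms of sample size and margin that goes beyond $\eta=\widetilde O(\lambda^{-1/2})$ must use exact isotropy.

## 5 Concluding remarks

With an unpenalized intercept, the stepsize $\lambda^{-1/2}$ and the rate $\lambda^{-1/2}$ identified by Wu, Marion and Bartlett are optimal up to logarithms on every dataset satisfying Assumption 1. The agreement with momentum is particular to penalties of quadratic growth.

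Three questions remain. Does nonconvergence occur with high probability on every dataset, as it does in Theorem 4? Can the condition $\chi<1$ be removed? And how much can increasing schedules, such as those of Kale et al. (2026), gain for (1) by avoiding the initial overshoot?

## A The upper bound

Assumption 1 is in force in Appendices A and B. Let $G(\theta):=\frac1n\sum_i|\ell'(z_i^\top\theta)|\le1$.

### A.1 Basic lemmas

**Lemma 1** (Basic facts).

1. *We have $\gamma G\le\langle-\nabla L,\theta^*\rangle\le\|\nabla L\|\le\sqrt2\,G$ and $\|\nabla^2L\|\le2G$. Also $G(\theta')\le e^{\sqrt2\|\theta'-\theta\|}G(\theta)$.*
2. *We have $|b|\le\|w\|+nL(\theta)$.*
3. *A minimizer exists, $\min F\le C\lambda\Lambda^p$, and $F(\theta)\le\min F+\lambda$ implies $\|\theta\|\le C\Lambda$.*
4. *The map $w\mapsto w^+:=\operatorname{prox}_{\mu R}(w)$ is nonexpansive and fixes $0$. It satisfies $\|w^+-w\|\le C\mu\|w^+\|^{p-1}$, with $0^0:=1$. If $w^+\ne0$, then $\|w^+\|+c\mu\|w^+\|^{p-1}\le\|w\|$.*

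*Proof.* Part 1 follows from $\|z_i\|^2\le2$, $z_i^\top\theta^*\ge\gamma$ and $0\le\ell''\le|\ell'|$.

For part 2, take an example with $y_ib=-|b|$ and use $\ell(m)\ge-m$.

Part 2 makes $F$ coercive, and $F(\Lambda\theta^*/\gamma)\le\lambda+C\lambda\Lambda^p$. On the stated sublevel set, this gives $R(w)\le C\Lambda^p$ and $L\le1$. Part 2 then bounds $b$, proving part 3.

For part 4, nonexpansiveness is standard. Write $w=w^++\mu g$ with $g\in\partial R(w^+)$. By homogeneity, $\|g\|\le C\|w^+\|^{p-1}$ and $\langle g,w^+\rangle=pR(w^+)\ge c\|w^+\|^p$. The last claim follows by taking the inner product of $w$ with $w^+/\|w^+\|$. ∎

The next lemma is a proximal version of the split optimization bound of Wu et al. (2024).

**Lemma 2** (Split optimization). *Let $\eta\ge\Lambda$ and $v:=3\eta\theta^*/\gamma$. Then*

$$\|\theta_{t+1}-v\|^2\le\|\theta_t-v\|^2-2\eta^2G(\theta_t)-2\eta L(\theta_t)-2\eta\lambda R(w_{t+1})+C\eta^{p+1}\lambda .$$

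*Proof.* Let $\theta':=\theta_t-\eta\nabla L(\theta_t)$. With all gradients evaluated at $\theta_t$,

$$\|\theta'-v\|^2=\|\theta_t-v\|^2+2\eta\langle\nabla L,\tfrac v3-\theta_t\rangle+2\eta\langle\nabla L,\tfrac{2v}3\rangle+\eta^2\|\nabla L\|^2 .$$

By convexity, the second term is at most $2\eta(L(v/3)-L(\theta_t))$, and $L(v/3)\le e^{-\eta}\le\lambda$. By Lemma 1, the last two terms sum to at most $-4\eta^2G+2\eta^2G$. Finally, the optimality condition for the proximal map gives

$$\|\theta_{t+1}-v\|^2\le\|\theta'-v\|^2+2\eta\lambda\big(R(v_w)-R(w_{t+1})\big),$$

where the weight component $v_w$ of $v$ has $R(v_w)\le C\eta^p$. ∎

**Lemma 3** (Bounded iterates). *Let $\eta\ge\Lambda^2$. If $\|\theta_0\|\le\eta$, then $\|\theta_t\|\le C_0\eta$ for all $t$, where $C_0$ is a constant. If $\delta\le1$, every trajectory enters this ball.*

*Proof.* First let $\delta\le1$, so that $\eta^{p-1}\lambda\le C$. Consider a step in which $\|\theta_t-v\|^2$ fails to decrease by $\eta^{p+1}\lambda$. Lemma 2 gives $\|w_{t+1}\|\le C\eta$ and $L(\theta_t)\le C\eta$. Lemma 1, parts 4 and 2, then gives $\|w_t\|\le C\eta$ and $|b_t|\le C\eta$. Hence $\|\theta_{t+1}\|\le C\eta$. Both claims follow.

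Now let $\delta>1$, which forces $p>1$, and use the variables of (2). Lemma 1, part 4, gives

$$\|u_{t+1}\|+c\|u_{t+1}\|^{p-1}\le\|u_t\|+n.$$

So $\|u_t\|$ can increase only to a bounded value. If $|\beta_t|\ge\|u_t\|+1$, all logits have the sign of $\beta_t$ and modulus at least one. Since both labels occur and $h$ is large, $\sum_ik_i$ then has the opposite sign. As $|\sum_ik_i|\le n$ always, $\beta_t$ is bounded too. ∎

### A.2 Proof of Theorem 2

Here $\delta\le1$. By Lemma 3, it suffices to prove the two quantitative claims for $\|\theta_0\|\le C_0\eta$. Let $K$ be a large constant and choose $c_2$ so that $\eta^p\lambda\le1/K$. Until $K$ is fixed below, $C$ does not depend on it.

**A small gradient.** Sum Lemma 2 over at most $\lceil K\eta\rceil$ steps. The additive terms total at most $C\eta^2$. Hence some $s\le K\eta$ satisfies

$$\|\theta_s\|\le C\eta,\qquad\eta G(\theta_s)\le C/K.$$

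**The stable phase.** Fix a minimizer $\theta_\lambda$ and let $\Delta_t:=\|\theta_{t+1}-\theta_t\|$. We prove by induction that, for $t\ge s$,

$$\|\theta_t-\theta_\lambda\|\le\|\theta_s-\theta_\lambda\|,\qquad\Delta_t\le\Delta_s.\tag{4}$$

The first inequality gives $\|w_{t+1}\|\le C\eta$. Lemma 1, part 4, then yields

$$\|\theta_{t+1}-\theta_t+\eta\nabla L(\theta_t)\|\le C\eta^p\lambda\le C/K .$$

At time $s$, this shows $\Delta_s\le C/K$. At time $t$, together with (4), it shows $\gamma\eta G(\theta_t)\le C/K$. By Lemma 1, part 1, we can now fix $K$ so large that $0\preceq\eta\nabla^2L\preceq I$ on the segment $[\theta_t,\theta_{t+1}]$.

The gradient step is therefore nonexpansive on this segment. So is the proximal map, and hence $\Delta_{t+1}\le\Delta_t$. The Hessian bound also gives

$$L(\theta_{t+1})\le L(\theta_t)+\langle\nabla L(\theta_t),\theta_{t+1}-\theta_t\rangle+\Delta_t^2/(2\eta).$$

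Under this condition, Lemma 2.3 of Beck and Teboulle (2009) states that, for all $\theta$,

$$2\eta\big(F(\theta_{t+1})-F(\theta)\big)\le\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2 .$$

Taking $\theta=\theta_\lambda$ closes the induction, and taking $\theta=\theta_t$ proves monotonicity. Telescoping gives

$$E_{t+k}\le\frac{\|\theta_t-\theta_\lambda\|^2}{2\eta\lambda k}\quad(t\ge s),\qquad\text{where }E_t:=\frac{F(\theta_t)-\min F}{\lambda}.\tag{5}$$

**The rate.** By (5), $E_t\le\eta^p$ within $C\eta^{1-p}/\lambda$ steps after $s$. Also $s\le K\eta\le\eta^{1-p}/\lambda$.

Suppose next that $E_t\le E\le\eta^p$. Then $L(\theta_t)\le2$ and $R(w_t)\le E+C\Lambda^p$, so Lemma 1 gives $\|\theta_t-\theta_\lambda\|^2\le C(E^{2/p}+\Lambda^2)$. By (5), reaching $E/2$ takes at most

$$1+C\,\frac{E^{2/p-1}+\Lambda^2/E}{\eta\lambda}$$

further steps. Sum this over the values $E=2^{-j}\eta^p\ge\varepsilon$. There are at most $C(\Lambda+1/\varepsilon)$ of them, and their reciprocals sum to at most $2/\varepsilon$. The sum of $E^{2/p-1}$ is at most $C\eta^{2-p}$ if $p<2$, and at most $C(\Lambda+1/\varepsilon)$ if $p\ge2$. Since $\eta\lambda\le1$, the rate follows. ∎

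## B Lower bounds for every dataset

### B.1 A dichotomy

We use the variables of (2) and assume $\eta\ge\Lambda^2$, so that $h$ is large.

A *curve of slope $\kappa$* is a set $\{(u(\beta),\beta):\beta\in I\}$, where $I$ is a compact interval and $u(\cdot)$ is $\kappa$-Lipschitz. Its *width* is $|I|$. It is *cut* if some $f_i$ vanishes on it. Put $a:=(1-\chi)/80$. A curve is *fresh* if it has slope $(1+\chi)/2$, width $a$, and $\operatorname{dist}(I,\mathbb Z)\ge a$.

Take two points on a curve of slope $\kappa\le1$. Denote differences between them by $\Delta$, ordered so that $\Delta\beta>0$. For every $i$,

$$(1-\chi)\Delta\beta\le\Delta f_i\le2\Delta\beta.\tag{6}$$

Thus every term of $S:=\sum_i\Delta\sigma(hf_i)$ is nonnegative. Since $P$ is nonexpansive, the images of the two points under $\Phi$ satisfy

$$\Delta\beta^+=\Delta\beta-S,\qquad\|\Delta u^+\|\le\kappa\Delta\beta+\chi S.\tag{7}$$

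**Lemma 4** (Renewal). *If $\Gamma$ is a cut curve of slope $1$ and width at least $1/h$, then $\Phi(\Gamma)$ contains a fresh curve.*

*Proof.* Take a subcurve of width $1/h$ containing a zero of some $f_i$. On it, $|hf_i|\le2$ by (6), and $\sigma'\ge1/10$ on $[-2,2]$. Hence $S\ge(1-\chi)h\Delta\beta/10$ for every pair of its points.

By (7), for large $h$, the coordinate $\beta^+$ is strictly decreasing along the subcurve. The image is a curve of slope $(1+\chi)/2$ and width at least $(1-\chi)/20=4a$. An interval of length $4a$ meets the $a$-neighborhood of at most one integer. Removing that neighborhood leaves a subinterval of length at least $a$. ∎

Define

$$\rho:=\frac{4\ln h}{(1-\chi)h},\qquad M:=\Big\lfloor\frac a{6\rho}\Big\rfloor\asymp\frac h{\ln h}.$$

To *advance* an uncut curve, remove width $\rho$ from each end and apply $\Phi$.

**Lemma 5** (Transport). *Start from a fresh curve and advance it at most $M$ times, stopping if it is cut. Every curve obtained has slope $1$, width at least $a/2$, and $\operatorname{dist}(I,\mathbb Z)\ge a/2$. On each trimmed curve, $\Phi$ preserves the order of the $\beta$-coordinates and does not increase their differences.*

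*Proof.* We argue by induction. By (6), on a trimmed uncut curve of slope $1$, each $f_i$ has constant sign and $|hf_i|\ge4\ln h$. Thus $k_i$ is within $h^{-4}$ of an integer, and $0\le S\le2nh^{-3}\Delta\beta$. The last claim follows from (7).

It also follows that one advance increases the slope by at most $Ch^{-3}$, decreases the width by at most $3\rho$, and decreases the distance to $\mathbb Z$ by at most $nh^{-4}$. Since $M\le h$ and $3\rho M\le a/2$, the stated bounds persist. ∎

**Lemma 6** (Dichotomy). *Let $g:=(1-\chi)a/4$. For some $b_0\in[0,1]$, the trajectory from $\theta_0=(0,b_0)$ satisfies one of the following.*

- *(i) $|\beta_t|\ge a/2$ for all $t\ge1$.*
- *(ii) For some $s\ge1$, we have $|\beta_t|\ge a/2$ for $1\le t\le s+M$, and $|f_i(\xi_t)|\ge g$ for all $i$ and all $s\le t\le s+M$.*

*Proof.* These initializations form the curve $\Gamma_0=\{0\}\times[0,1/h]$, which is cut. If $\Gamma_t$ is cut, let $\Gamma_{t+1}$ be a fresh curve from Lemma 4. Otherwise obtain $\Gamma_{t+1}$ by advancing $\Gamma_t$. Stop if a fresh curve $\Gamma_s$ and its $M$ successors are all uncut.

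By Lemma 5, this construction is well defined, $\Gamma_{t+1}\subseteq\Phi(\Gamma_t)$, and $|\beta|\ge a/2$ on $\Gamma_t$ for $t\ge1$.

Suppose that it never stops. The sets $\{b_0\in[0,1]:\xi_j\in\Gamma_j\text{ for all }j\le t\}$ are nonempty, compact and nested. A point in their intersection gives (i).

Suppose that it stops. Take a trajectory through $\Gamma_0,\dots,\Gamma_{s+M}$ that ends at the $\beta$-midpoint of $\Gamma_{s+M}$. By the last claim of Lemma 5, $\beta_t$ is at distance at least $a/4$ from both ends of $\Gamma_t$ for $s\le t\le s+M$. These curves are uncut, so (6) gives (ii). ∎

### B.2 How long the intercept stays large

**Lemma 7** (Persistence). *There are constants $\delta_0,C_1$ with the following property. For $\eta\ge\Lambda^2$, the trajectory of Lemma 6 has $|\beta_t|\ge a/4$ for $1\le t\le H$, where:*

1. *$H=c/\delta$ if $\delta\le\delta_0$.*
2. *$H=\infty$ if $\delta\le\delta_0$ and $\eta\ge C_1(\Lambda/\lambda)^{1/p}$.*
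3. *$H=c/(\lambda\Lambda)$ if $\delta>\delta_0$, provided that $p\le2$ or $N$ is strictly convex.*

*Proof.* Only alternative (ii) needs attention. By Lemma 3, $\|\xi_t\|\le C$ for all $t$. Since $h\ge\Lambda^2/n$ and $\delta\ge\lambda$, we have $e^{-gh/2}\le\lambda^2\le\lambda\delta$.

**Part 1.** Summing Lemma 2 over $K$ steps gives

$$\sum_{t=s}^{s+K-1}G(\theta_t)\le C+CK\delta .$$

A misclassified example forces $G\ge1/(2n)$. Choose $K$ to be a large constant and $\delta_0$ small; note that $K\le M$ for small $\lambda$. Then all examples are classified correctly at some time $s'\in[s,s+K]$. By (ii), $\min_iy_if_i(\xi_{s'})\ge g$.

Whenever $\min_iy_if_i(\xi_t)\ge g/2$, we have $|k_i|\le\lambda\delta$, and Lemma 1, part 4, gives

$$\|\xi_{t+1}-\xi_t\|\le C\delta.\tag{8}$$

By induction, $\min_iy_if_i\ge g/2$ and $|\beta_t|\ge a/4$ for $c/\delta$ steps after $s'$.

**Part 2.** We show that (ii) is impossible. For small $\delta_0$, a step of size (8) cannot change the sign of a logit of modulus at least $g$. So by (ii), $\min_iy_if_i(\xi_t)\ge g$ throughout $s'\le t\le s+M$.

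Since both labels occur, correct classification forces $\|u_t\|\ge|\beta_t|\ge a/2$ at these times. Lemma 1, part 4, now gives, for $s'\le t<s+M$,

$$\|u_{t+1}\|\le\|u_t\|+n\lambda\delta-c\delta(a/2)^{p-1}\le\|u_t\|-c'\delta .$$

As $u_t$ is bounded, $M\delta\le C$, which means $\eta^p\lambda\le C\ln\eta$. The function $\eta^p/\ln\eta$ is increasing for $\eta\ge e$. So this inequality fails for all $\eta\ge C_1(\Lambda/\lambda)^{1/p}$ when $C_1$ is large.

**Part 3.** If $p\le2$, then $\delta>\delta_0$ implies $\eta\ge c/\lambda$. Hence $M\ge c/(\lambda\Lambda)$ and we are done.

Otherwise $R$ is strictly convex. Let $r:=g/4$. We first claim that, on any fixed ball, there is a constant $\omega\in(0,r/2]$ such that, for all $\delta\ge\delta_0$,

$$\|q-q'\|\le r\quad\Longrightarrow\quad\|Pq-Pq'\|\le r-\omega.\tag{9}$$

To see this, write $u=Pq$ and $u'=Pq'$. We may assume $\|u-u'\|\ge r/2$. The subgradient inequalities at $u$ and $u'$, evaluated at their midpoint, give

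$$r^2\ge\langle q-q',u-u'\rangle\ge\|u-u'\|^2+2\delta_0\Big[R(u)+R(u')-2R\big(\tfrac{u+u'}2\big)\Big].$$

By strict convexity and compactness, the bracket is bounded below by a positive constant. This proves (9).

By boundedness and the pigeonhole principle, there are times $s\le t_1<t_2\le s+C$ with $\|\xi_{t_1}-\xi_{t_2}\|\le\omega/2$. By (ii), $\beta_{t_2}-\beta_{t_1}$ is within $Ce^{-gh}$ of an integer, and that integer must be zero. For $t\ge t_1$, let $\tilde\xi_t$ be the periodic extension of $\xi_{t_1},\dots,\xi_{t_2-1}$. We claim that

$$\|u_t-\tilde u_t\|\le r,\qquad|\beta_t-\tilde\beta_t|\le C(t-t_1)e^{-gh/2},$$

as long as the last bound is at most $r$.

Suppose that these bounds hold at time $t$. The logits at $\xi_t$ and $\tilde\xi_t$ differ by at most $g/2$, so the coefficients $k_i$ differ by at most $e^{-gh/2}$. By (9),

$$\|u_{t+1}-\tilde u_{t+1}\|\le r-\omega+ne^{-gh/2}+\omega/2\le r,$$

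where the term $\omega/2$ allows for the restart of the period. Likewise, the error in $\beta$ grows by at most $Ce^{-gh/2}$. This proves the claim. Thus $|\beta_t|\ge a/2-r\ge a/4$ for at least $ce^{gh/2}\ge1/\lambda$ steps. ∎

### B.3 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Choose $c_1$ so small that $\eta^{p-1}\lambda\le c_1$ implies $\delta\le\delta_0$. Lemma 7, part 2, gives $|b_t|\ge a\eta/(4n)$ for all $t\ge1$.

If $\|w_t\|\ge|b_t|/2$, then $\lambda R(w_t)\ge c\eta^p\lambda\ge1$. Otherwise Lemma 1, part 2, gives $L(\theta_t)\ge|b_t|/(2n)\ge1$. ∎

*Proof of Theorem 3.* The upper bound is Theorem 2 with $\eta=c_2\lambda^{-1/p}$ and $\varepsilon=1$.

For the lower bound, call $\{F\le\min F+\lambda\}$ the target. By Lemma 1, it lies in a ball of radius $C\Lambda$.

First take $\theta_0=K\Lambda\theta^*$ for a large constant $K$. The ball of radius $\Lambda$ around $\theta_0$ misses the target, and $G\le\lambda$ on it. While $\theta_t$ is in this ball, nonexpansiveness and Lemma 1 give

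$$\|\theta_{t+1}-\theta_t\|\le\eta\|\nabla L(\theta_t)\|+\|\operatorname{prox}_{\eta\lambda R}(\theta_t)-\theta_t\|\le C\eta\lambda\Lambda^{p-1}.$$

Hence, for every $\eta>0$,

$$T(\eta)\ge c\Lambda^{2-p}/(\eta\lambda).\tag{10}$$

Next, for $\eta\ge\Lambda^2$, the trajectory in Lemma 7 starts outside the target and has $|b_t|\ge c\Lambda^2$ for $1\le t\le H$. Hence $T(\eta)\ge H$. Let $\eta_1:=C_1(\Lambda/\lambda)^{1/p}$. There are three cases.

- If $\eta\le\Lambda^2$, then (10) gives $T(\eta)\ge c\Lambda^{-p}/\lambda$.
- If $\eta\ge\eta_1$, then parts 2 and 3 of Lemma 7 give $T(\eta)\ge c/(\lambda\Lambda)$.
- If $\Lambda^2<\eta<\eta_1$, then $\delta\le\delta_0$. Part 1 of Lemma 7 and (10) give

$$T(\eta)\ge c\max\Big\{\frac{\eta_1^{1-p}}\lambda,\ \frac{\Lambda^{2-p}}{\eta_1\lambda}\Big\}\ge c\max\big\{\lambda^{-1/p}\Lambda^{1/p-1},\ \lambda^{1/p-1}\Lambda^{2-p-1/p}\big\}.$$

Each case implies the stated bounds. ∎

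## C Proof of Theorem 4

Let $h:=\eta/2$, $\delta:=\eta\lambda\le1/2$, $r:=1-\delta$ and $(u,\beta):=\theta/h$. GD reads

$$u_{t+1}=ru_t+k_++k_-,\qquad\beta_{t+1}=\beta_t+k_+-k_-,\qquad k_\pm:=\sigma\big(-h(u_t\pm\beta_t)\big).$$

The hypotheses give $h\delta\ge\frac12C_3^2\ln h$. We choose $C_3$ after all other constants.

**The first step.** We have $(u_1,\beta_1)=(rw_0,b_0)/h-2\nabla L(\theta_0)$, and $\nabla^2L\succeq cI$ on the unit disk. For large $h$, this map is injective and its Jacobian determinant is bounded away from zero. So $(u_1,\beta_1)$ has a density bounded by an absolute constant.

At the first step, $k_\pm$ are bounded away from $0$ and $1$. Hence $|\beta_1|<\min\{u_1,1\}$ and $u_1\le3$. By Fubini's theorem and symmetry, it suffices to fix $u_1$ and show that the conclusion holds for all $q:=\beta_1\in(0,\min\{u_1,1\})$ outside a set of arbitrarily small measure. We discard $q\notin[\epsilon,1-\epsilon]$ for a small $\epsilon$, on which constants may now depend.

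**A limiting orbit.** Starting from $(u_1,\beta_1)$, define

$$\bar u_{t+1}=r\bar u_t+\mathbf 1\{\bar u_t<|\bar\beta_t|\},\qquad\bar\beta_{t+1}=\bar\beta_t-\operatorname{sign}(\bar\beta_t)\,\mathbf 1\{\bar u_t<|\bar\beta_t|\}.$$

Typical periodicity of such piecewise contractions is a classical phenomenon (see Keener, 1980). We need a version that is uniform in $\delta$, which we prove directly.

Let $t_0<t_1<\cdots$ be the *kick times*, at which the indicator equals one. Put $v_j:=\bar u_{t_j}$ and $n_j:=t_{j+1}-t_j$. The thresholds $q_j:=|\bar\beta_{t_j}|$ alternate between $q$ and $1-q$. Since $u_1>q$ and each kick raises $\bar u$ above $1$,

$$v_j\in[rq_j,q_j),\qquad v_{j+1}=r^{n_j}(v_j+1/r).\tag{11}$$

Let $\nu(q)$ be the least $k$ with $r^k(q+1/r)<1-q$. By (11), $n_j\in\{\nu(q_j)-1,\nu(q_j)\}$. Both $\nu(q)$ and $t_0$ are monotone in $q$ and at most $C/\delta$. We can therefore split the range of $q$ into at most $C/\delta$ intervals of length at most $\delta$, on each of which $\nu(q)$, $\nu(1-q)$ and $t_0$ are constant.

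**Most orbits stay away from the thresholds.** By (11), $r^{n_j}\le v_{j+1}/(1+v_j)$. Also $v_j+v_{j+1}<1$, so $(1+1/v_j)(1+1/v_{j+1})\ge9$. For any integer $m\ge2$, it follows that

$$\prod_{i=0}^{m-1}r^{n_{j+i}}\le\prod_{i=1}^{m-1}\frac{v_{j+i}}{1+v_{j+i}}\le9\cdot3^{-m}.$$

Fix one of the intervals of $q$. Given the parity of $j$, the value $v_j$ lies in a fixed interval of length $2\delta$. So this parity and $n_j,\dots,n_{j+m-1}$ determine $v_{j+m}$ to within $18\delta3^{-m}$. Each of $v_0,\dots,v_{m-1}$ is determined exactly by the preceding $n_i$.

Hence all $v_j$ lie within $18\delta3^{-m}$ of a set of at most $2^{m+2}$ points, and this set is the same for every $q$ in the interval.

Set $\rho:=\delta3^{-m}$. The closest approaches of $\bar u_t$ to the threshold $q_j$ are $v_j$ and $v_j/r$. Therefore

$$|\bar u_t\pm\bar\beta_t|\ge\rho\qquad\text{for all }t\ge1,\tag{12}$$

except for a set of $q$ of measure at most $C\delta^{-1}\cdot2^m\cdot\delta3^{-m}=C(2/3)^m$. Here $C$ does not depend on $m$. Fix $m$ so large that this measure is as small as required, and assume (12). Constants may now depend on $m$.

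**Periodicity.** Two of the values $v_0,v_2,\dots,v_{2\cdot3^m}$ are less than $\rho$ apart. By (12), they are followed by the same kicks forever, since their difference contracts by $r$ at each step. So after at most $C/\delta$ steps, the kicks and $\bar\beta_t$ are periodic, with a period $Q\le C/\delta$.

Consequently $\bar u_t$ approaches a $Q$-periodic sequence $\hat u_t$, and $|\bar u_t-\hat u_t|\le1/h$ from some time $t^*\le C\delta^{-1}\ln h$ onwards. For large $C_3$, we have $Q\le h$, $t^*\le h$ and $h\rho\ge16\ln h$.

**GD follows this orbit forever.** Errors in the intercept are not contracted, so we must show that they do not accumulate. For $\iota\in\{\pm1\}$, define

$$X_t:=u_t-\bar u_t,\quad Y_t:=\beta_t-\bar\beta_t,\quad\mu_{\iota,t}:=u_t+\iota\beta_t,\quad e_{\iota,t}:=\iota\operatorname{sign}(\bar u_t+\iota\bar\beta_t).$$

As long as each $\mu_{\iota,t}$ has the sign of $\bar u_t+\iota\bar\beta_t$,

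$$|X_{t+1}|\le r|X_t|+\sum_\iota\sigma(-h|\mu_{\iota,t}|),\qquad Y_{t+1}-Y_t=\sum_\iota e_{\iota,t}\,\sigma(-h|\mu_{\iota,t}|).\tag{13}$$

Moreover, $|\mu_{\iota,t}|$ is then within $|X_t|$ of $|\bar u_t+\iota\bar\beta_t|+e_{\iota,t}Y_t$.

Let $g_\pm$ be the minimum of $|\hat u_t+\iota\bar\beta_t|$ over the pairs $(\iota,t)$ in one period with $e_{\iota,t}=\pm1$. A kick at $\bar\beta=q$ supplies a pair with $e=+1$, and a kick at $\bar\beta=q-1$ supplies one with $e=-1$. By (11) and (12),

$$\rho\le g_+\le q/2,\qquad\rho\le g_-\le(1-q)/2.\tag{14}$$

Let $J:=[-g_++\rho/2,\ g_--\rho/2]$. We prove the following by induction:

- $|X_t|\le1/h$ for all $t$;
- $Y_t$ moves by at most $1/h$ during $[1,t^*]$ and during each later period;
- $Y_{t^*+jQ}\in J$ for all $j\ge0$.

Initially $X_1=Y_1=0$. While the three statements hold, every $\mu_{\iota,t}$ has the required sign and modulus at least $\rho/2-3/h\ge\rho/4$. Each summand in (13) then has modulus at most $h^{-4}$. This propagates the first two statements and gives $Y_{t^*}\in J$.

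For the third, only a period that starts within $1/h$ of an endpoint of $J$ needs attention. Consider the left endpoint; the right one is symmetric. During that period, some pair with $e=+1$ has $|\mu|\le\rho/2+4/h$. Every pair with $e=-1$ has $|\mu|\ge g_-+g_+-\rho/2-4/h\ge3\rho/2-4/h$. So the net change of $Y$ is at least

$$\tfrac12\exp(-4-h\rho/2)-2h\exp(4-3h\rho/2)>0 .$$

It is also at most $1/h$, and $|J|\ge\rho$. Thus $Y$ ends the period in $J$, which completes the induction.

By (14), $|\beta_t|\ge\epsilon/2$ for all $t\ge1$. If $|w_t|\ge\epsilon h/4$, then $\lambda w_t^2/2\ge1$. Otherwise $L(\theta_t)\ge(|b_t|-|w_t|)/2\ge1$. ∎

## D Proof of Theorem 5

Let $h:=\eta/3$, $u:=w/h$, $\delta:=3\lambda h^{p-1}$ and $P:=\operatorname{prox}_{\delta R}$. PGD reads

$$u_{t+1}=P\Big(u_t+\sum_{i=1}^3\sigma(-hx_i^\top u_t)\,x_i\Big).$$

By taking $c_4$ small and $C_4$ large, we can make $\delta$ as small, and $h\delta/\ln h$ as large, as we need.

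**A point where the penalty is not radial.** The norm $N$ is differentiable almost everywhere. Suppose that $\nabla N(o)$ were parallel to $o$ at every point of differentiability. By Euler's identity, the locally Lipschitz function $N/\|\cdot\|$ would have zero gradient almost everywhere. It would then be constant, contrary to the hypothesis.

So there is a point $o$ with $\|o\|=1/3$ at which $g:=\nabla R(o)$ exists and is not parallel to $o$. Let $e$ be the unit vector along the component of $g$ orthogonal to $o$. Set $A:=g^\top o>0$ and $B:=g^\top e>0$.

All subgradients of $R$ in a small neighborhood of $o$ are within $\min\{A,B\}/4$ of $g$ (Rockafellar, 1970, Corollary 24.5.1). Fix $0<r\le\min\{1/2,A/(10B)\}$. Then fix a sufficiently small $\epsilon>0$, and finally take $\delta$ sufficiently small.

**The construction.** Let $m:=\lceil\epsilon/\delta\rceil$ and $q_0:=o$, and choose $q_{j+1}\in q_j+\delta\,\partial R(q_j)$ for $j<m$. Then $Pq_{j+1}=q_j$. These points stay in the neighborhood above, so

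$$q_j=o+j\delta g_j\qquad\text{with}\qquad g_j^\top o\ge\tfrac34A,\quad\tfrac34B\le g_j^\top e\le\tfrac54B,\quad\|g_j\|\le C.$$

Define

$$x_1:=r(e-B\delta o),\qquad q_*:=P(o+x_1),\qquad x_2:=q_m-q_*,\qquad x_3:=2q_m-x_1-x_2 .$$

Lemma 1, part 4, gives

$$q_*=o+re+O(\delta),\qquad x_2=\epsilon g_m-re+O(\delta),\qquad x_3=2o+O(\epsilon).$$

All three examples therefore lie in the unit ball. Their margins satisfy:

- $x_1^\top q_0=-rB\delta/9$, $\ x_1^\top q_*=r^2+O(\delta)$, and $x_1^\top q_j\ge rBj\delta/2$ for $1\le j\le m$.
- $x_2^\top q_*=-r^2+O(\epsilon)$, and $x_2^\top q_j\ge\epsilon(3A-5rB)/4-O(\epsilon^2+\delta)\ge\epsilon A/2$ for $0\le j\le m$.
- $x_3^\top q=2/9+O(\epsilon)$ for $q\in\{q_0,\dots,q_m,q_*\}$.

In particular, $q_m/\|q_m\|$ separates the data with a margin bounded below by a constant.

**The cycle.** All the margins above have modulus at least $c_0\delta$, for a constant $c_0$. Only $x_1^\top q_0$ and $x_2^\top q_*$ are negative. Hence the map $u\mapsto P(u+\sum_i\mathbf 1\{x_i^\top u<0\}x_i)$ has the cycle

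$$q_{m-1}\to\cdots\to q_0\to q_*\to q_{m-1}.$$

The first PGD iterate lies exactly on it, since $u_1=P(\frac12\sum_ix_i)=Pq_m=q_{m-1}$.

While $u_t$ is within $c_0\delta/2$ of the corresponding point of the cycle, nonexpansiveness shows that this distance grows by at most $3\exp(-c_0h\delta/2)$ per step. Since $h\delta/\ln h$ is large, it stays below $c_0\delta/2$ for at least $\exp(c_0h\delta/4)$ steps. Recall that $h\delta\asymp\eta^p\lambda$. Throughout this time $\|u_t\|\ge1/4$, so $F(w_t)\ge c\eta^p\lambda\ge1$.

**Infinite time.** In the two cases named in the theorem, we can choose $o$ so that $R$ is strongly convex on a ball around it. For $\|\cdot\|_p^p$, take $o$ with nonzero coordinates that are not all of equal modulus. Shrink $r$ and $\epsilon$ so that the cycle lies well inside this ball.

The map $P$ contracts distances by a factor $1/(1+c\delta)$ whenever both outputs lie in the ball. By induction, the distance to the cycle never exceeds $C\delta^{-1}\exp(-c_0h\delta/2)\le c_0\delta/2$. So the conclusion holds for all $t\ge1$. ∎
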